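\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{\Large\bf A short proof of a characterization of single-peaked domains on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharya and Pramanik (2026) show that, with at least two agents, a minimally rich domain of strict preferences is single-peaked on a finite tree if and only if all extreme rules on that tree are strategy-proof. This paper gives a short, self-contained proof of their theorem with no case analysis. Strategy-proofness is obtained by intersecting two connected sets, each of which contains the truthful outcome.
\end{abstract}

\section{Introduction}

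Single-peakedness, which goes back to \citet{black1948}, is the standard restriction under which non-dictatorial voting can be immune to manipulation \citep{moulin1980}. \citet{demange1982} extended it from lines to trees, where it says that an agent becomes worse off as the outcome moves along any path leading away from her peak. \citet{bp2026} recently characterized this restriction through the incentive properties of one family of rules. The purpose of this paper is to simplify the proof of their characterization.

The rules in question are called extreme rules. There is one for each leaf of the tree, and it picks the node nearest to that leaf in the subtree spanned by the reported peaks. Suppose that there are at least two agents and that every alternative is the peak of some admissible strict preference. The theorem says that all extreme rules are then strategy-proof exactly when all admissible preferences are single-peaked on the tree.

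Most of the original proof is spent on showing that single-peakedness implies strategy-proofness. It introduces the outcome that would be chosen if the deviating agent were absent, locates the truthful and the manipulated outcomes relative to that node, and then works through two cases. We compare the two outcomes directly. Take the path from the agent's peak to the manipulated outcome, and enlarge it once by the subtree spanned by the reports and once by the path from the manipulated outcome to the leaf. Both enlargements contain the truthful outcome, and their intersection is the path we started with. So the truthful outcome lies on that path, and the agent does not gain. This argument is the contribution of the paper. The converse was already short, and for it we keep the profiles of \citet{bp2026}.

One strand of earlier work studies the same rules with an arbitrary node in place of the leaf. They are the target rules of the literature on solidarity; see \citet{thomson1993} for lines, and \citet{vohra1999} and \citet{klaus2001} for trees. Under the name of projection rules they are strategy-proof on the semi-single-peaked domains of \citet{css2013}. \citet{cz2022} observe that the single-peaked domain on a tree is the intersection of those domains over all choices of the node. The strategy-proofness half of the theorem is therefore also a consequence of this work. \citet{cm2018} and \citet{bm2020} treat the more general supremum rule on a semilattice.

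A second strand describes strategy-proof rules on trees in general, through medians \citep{danilov1994,sv2002} or through voting by issues \citep{np2007}. To use these descriptions, one must first show that an extreme rule has the required form. Our proof works from the definition of the rule and uses no result from either strand.

Section~\ref{Model} fixes the notation. Section~\ref{extreme} defines extreme rules and proves the one fact about nearest nodes that we need. Section~\ref{MR} states and proves the theorem.

\section{Model}\label{Model}

The setting is that of \citet{bp2026}. There is a finite set $X$ of at least three alternatives and a set $N=\{1,\dots,n\}$ of agents, where $n\ge 2$.\footnote{The bound $n\ge2$ is implicit in \citet{bp2026} and cannot be dropped. With one agent, every extreme rule returns her reported peak and is strategy-proof on every domain.} A \emph{preference} $P_i$ is a strict linear order on $X$, and $a\;P_i\;b$ means that $a$ is ranked above $b$. Its best alternative, or \emph{peak}, is $\tau(P_i)$. A \emph{domain} $\mathbb D$ is a set of preferences, common to all agents. For a \emph{profile} $P=(P_1,\dots,P_n)\in\mathbb D^n$, put $\tau(P)=\{\tau(P_i): i\in N\}$. The profile obtained from $P$ when agent $i$ switches to $P_i'$ is written $(P_i',P_{-i})$.

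\begin{defn}
A \emph{rule} is a map $f:\mathbb D^n\to X$. It is \emph{strategy-proof} if there are no $P\in\mathbb D^n$, $i\in N$ and $P_i'\in\mathbb D$ with $f(P_i',P_{-i})\;P_i\;f(P)$.
\end{defn}

\section{Extreme Rules on a Tree}\label{extreme}

Let $G$ be a tree with node set $X$. Any two nodes $u,v$ are joined by exactly one path. We write $[u,v]$ for its set of nodes, with $[u,u]=\{u\}$, and $d(u,v)$ for its number of edges. A \emph{leaf} is a node with exactly one neighbor. The \emph{path hull} of a non-empty set $S\subseteq X$ is
\[
H(S)=\bigcup_{u,v\in S}[u,v].
\]

A set of nodes is \emph{connected} if any two of its nodes are joined by a path inside it. Since paths are unique, a connected set contains $[u,v]$ whenever it contains $u$ and $v$. Consequently it contains $H(S)$ whenever it contains $S$. The hull is itself connected, because a node of $[u,v]$, with $u,v\in S$, reaches a fixed $s\in S$ within $[u,v]\cup[u,s]$.

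The following property of trees is standard. We prove it to keep the argument self-contained.

\begin{lemma}\label{L1}
Let $\ell\in X$, let $S\subseteq X$ be non-empty, and let $x$ be a node of $H(S)$ nearest to $\ell$. Then
\begin{enumerate}
\item[(a)] $[\ell,x]\cap H(S)=\{x\}$;
\item[(b)] $x\in[\ell,s]$ for every $s\in H(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes of $[\ell,x]$ other than $x$ are closer to $\ell$ than $x$ is, which gives (a). Since $[x,s]\subseteq H(S)$, part (a) shows that going from $\ell$ to $x$ and then on to $s$ repeats no node. This route is therefore the path from $\ell$ to $s$, which gives (b).
\end{proof}

By (b), the nearest node is unique. We denote it by $\pi(\ell,S)$.

\begin{defn}
The \emph{extreme rule} of a leaf $\ell$ is $f^\ell(P)=\pi(\ell,\tau(P))$. We write $\mathcal F(G)$ for the set of these rules as $\ell$ ranges over the leaves of $G$.
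\end{defn}

\section{The Main Result}\label{MR}

Call $\mathbb D$ \emph{minimally rich} if each alternative is the peak of some member of $\mathbb D$.

\begin{defn}
A preference $P_i$ is \emph{single-peaked on $G$} if $b\;P_i\;a$ whenever $b\in[\tau(P_i),a]$ and $b\ne a$. A domain is single-peaked on $G$ if all its members are.
\end{defn}

\begin{theorem}[\citealp{bp2026}]\label{thm1}
Let $n\ge2$. For any tree $G$ on $X$ and any minimally rich domain $\mathbb D$, the following are equivalent:
\begin{enumerate}
\item All rules in $\mathcal F(G)$ are strategy-proof on $\mathbb D$.
\item $\mathbb D$ is single-peaked on $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ Let $P_1\in\mathbb D$ have peak $t$, and let $b\in[t,a]$ with $b\neq a$. Prolong the path from $t$ to $a$ as far as possible beyond $a$. It ends at a leaf $\ell$ and visits $t,b,a,\ell$ in this order, possibly with $t=b$ or $a=\ell$. By minimal richness, we can give all agents other than $1$ a preference with peak $b$. If agent $1$ reports $P_1$, the hull is $[t,b]$ and $f^\ell$ selects $b$. If she reports a preference with peak $a$, the hull is $[b,a]$ and $f^\ell$ selects $a$. Strategy-proofness gives $b\;P_1\;a$.

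\medskip

$(2\Rightarrow1)$ Fix a leaf $\ell$, a profile $P$ and a deviation $P'=(P_i',P_{-i})$. Put $t=\tau(P_i)$, $x=f^\ell(P)$ and $y=f^\ell(P')$. The sets
\[
A=[t,y]\cup H(\tau(P'))
\qquad\text{and}\qquad
B=[t,y]\cup[\ell,y]
\]
are connected, since each is a union of two connected sets containing $y$.

The set $A$ contains every peak of $P$, so $x\in H(\tau(P))\subseteq A$. The set $B$ contains $\ell$ and $t$, so $x\in[\ell,t]\subseteq B$ by Lemma~\ref{L1}(b). By Lemma~\ref{L1}(a), $H(\tau(P'))$ and $[\ell,y]$ share only $y$. Hence
\[
x\in A\cap B=[t,y],
\]
and single-peakedness gives $x=y$ or $x\;P_i\;y$.
\end{proof}

We close with three remarks, none of which is needed for the proof.

\begin{remark}
The proof of $(2\Rightarrow1)$ uses neither minimal richness nor the assumption that $\ell$ is a leaf. It shows that $P\mapsto\pi(\ell,\tau(P))$ is strategy-proof for every node $\ell$ and every domain that is single-peaked on $G$.
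\end{remark}

\begin{remark}
The same lines handle coalitions. Let $\mathbb D$ be single-peaked on $G$, and let $P'$ differ from $P$ only for agents in a non-empty set $C\subseteq N$. In the definitions of $A$ and $B$, replace $[t,y]$ by
\[
Q=\bigcup_{i\in C}[\tau(P_i),y].
\]
Both sets remain connected, $A$ contains every peak of $P$, and $B$ contains $\ell$ and at least one peak of $P$. As before, $x\in A\cap B=Q$. Thus any joint misreport that changes the outcome makes some member of $C$ strictly worse off.
\end{remark}

\begin{remark}
The familiar way to shorten such proofs is to rewrite the rule. With $S$ the set of the other agents' peaks and $z=\pi(\ell,S)$, one can establish the identity
\[
\pi(\ell,S\cup\{t\})=\pi(t,\{\ell,z\}),
\]
which expresses the outcome as the median of $\ell$, $t$ and $z$. One then applies Lemma~\ref{L1}(b) to the path $[\ell,z]$. Alternatively, one can show that the outcome lies beyond an edge, as seen from $\ell$, exactly when all peaks do, and then argue edge by edge as in voting by issues. Each route needs a new description of the rule to be proved before the incentive argument can begin. The proof above omits that step, and it never determines the position of $x$ relative to $z$ or which of $x$ and $y$ is nearer to $\ell$.
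\end{remark}

\end{document}
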